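# Optimal Distributed Compressed Sensing for Every Power Profile Using Multiscale Thresholding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network observes signals of length $N$ whose coefficients share their locations and typical sizes, and each node sends $M$ Gaussian measurements to a base station. We determine how many nodes are needed to find the common support, for each individual power profile, each $M\ge1$ and each noise level. Up to constant factors and an additive logarithm, the answer is $\log N/\mathbb E\ell$ for nonnegative signals and $\log N/\mathbb E\ell^2$ for signed ones. Here $\ell$ is the fraction of the variance of a weakest coefficient that one node could explain if it were told the whole profile. A polynomial-time thresholding decoder attains this bound without knowing the profile, the sparsity or the noise level.

**Keywords:** Distributed compressed sensing, Joint sparsity, Thresholding, Dynamic range, Effective interference.

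## 1. INTRODUCTION

Baron et al. [1] discovered that one measurement per node reveals a common support when the network is infinitely large. Golbabaee and Vandergheynst [2] gave a finite-size theory for nonnegative $S$-sparse signals. With $K$ nodes, thresholding the summed correlations fails with probability at most $\delta$ once $MK\gtrsim R^{-2}S\log(N/\delta)$, where $R$ measures the dynamic range. They left signed signals open. Ramesh, Murthy and Tyagi [3, 4] showed that signed coefficients of comparable size require of order $(S/M)^2\log N$ nodes when $(\log S)^2\le M<S/2$. For unequal sizes their guarantee is multiplied by $(x_{\max}/x_{\min})^4$. The regime $M>S$ and the limit of proportional dimensions are treated in [5–7].

These results describe a signal by one or two extreme values. They do not tell us what a given decay of the coefficients really costs, or how much of the interference from strong coefficients can be removed when no node has enough measurements to estimate them. We answer both questions. The optimal number of nodes $K^*$ satisfies

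$$K^*+\log(N/\delta)\ \asymp\ \frac{\log(N/\delta)}{\mathbb E\,\ell^{\,r}},\qquad r=\begin{cases}1&\text{nonnegative signals,}\\2&\text{signed signals,}\end{cases}\tag{1}$$

with constants independent of the profile, for $S\le N/2$ and power ratios up to $2^N$. The lower bound holds even for a decoder that is told every power and all locations but one. The upper bound is reached by an efficient decoder that is told none of these. For decaying profiles it improves the guarantees of [2–4] by powers of the problem size.

## 2. SIGNAL MODEL

Node $k$ observes $x(k)\in\mathbb R^N$, $N\geq2$, and transmits

$$y(k)=\Phi(k)x(k)+\sigma z(k)\in\mathbb R^M,\qquad k=1,\dots,K.\tag{2}$$

The entries of all $\Phi(k)$ and $z(k)$ are independent standard Gaussians, independent of the signals. The columns of $\Phi(k)$ are $\phi_i(k)$. We drop $k$ when discussing one node.

A *power profile* is a vector $p\in[0,\infty)^N$. Fix $\kappa\ge6$. The class $\mathcal X_2(p)$ consists of all ensembles of independent vectors $x(k)$ with

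$$\mathbb E\,x_i(k)^2\ge p_i,\qquad \mathbb E\exp\big(x_i(k)^2/\kappa p_i\big)\le2,\tag{3}$$

and $x_i(k)=0$ if $p_i=0$. The class $\mathcal X_1(p)$ also requires $x(k)\ge0$. The coefficients at one node may be arbitrarily dependent. Gaussian coefficients belong to $\mathcal X_2(p)$, as do all deterministic ones with $p_i\le x_i(k)^2\le4p_i$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\kappa$. For an index set $T$ put $\tau_T=\sigma^2+\sum_{i\notin T}p_i$.

Let $\phi$ be one more independent Gaussian column, and define

$$\Sigma=\sigma^2I+\sum_ip_i\phi_i\phi_i^*,\qquad\gamma=\phi^*\Sigma^{-1}\phi,\qquad\ell(t)=\frac{t\gamma}{1+t\gamma},\qquad h_r(t)=\mathbb E\,\ell(t)^r,\tag{4}$$

with $\ell=1$ if $\Sigma$ is singular. For independent Gaussian coefficients, $\ell(t)$ is the fraction of variance that the Wiener filter explains in an additional coefficient of power $t$. In (1), $t$ is the smallest nonzero power.

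We also use a finite-size version of the effective interference of Tse and Hanly [8]. Let $\lambda=\lambda_M$ be the positive solution of

$$\sum_i\frac{p_i}{p_i+\lambda}+\frac{\sigma^2}{\lambda}=M-\frac12,\tag{5}$$

and let $\lambda=0$ if there is none.

## 3. A MULTISCALE JOINT DECODING ALGORITHM

The decoder receives $r$, a target power $t>0$, a failure probability $\delta\le1/8$ and an integer $B\ge1$ with $\max_ip_i<2^Bt$. Put $L=\log(NB/\delta)$. Its state is a set $T$, initially empty, with power estimates $(q_i)_{i\in T}$. It performs one round at each scale $s=2^jt$, for $j=B-1,\dots,0$. An index selected at scale $s$ joins $T$ with $q_i=s$. Write

$$D(k)=\sum_{i\in T}q_i\phi_i(k)\phi_i(k)^*.$$

There are two kinds of rounds. Their constants are fixed in Section 4, and a round whose steps cannot be carried out selects nothing.

**Whitened round**

1. For each node of the batch, set $a_k(\tau)=\operatorname{tr}(D(k)+\tau I)^{-1}$ and $\omega_k(\tau)=\min\{1,sa_k(\tau)\}^r$. Take the largest $\hat\tau\in\{s,2s,4s,\dots\}$ with $\sum_k\omega_k(\hat\tau)\ge(C_1+1)\lceil C_1L\rceil$.
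2. Using the weights $\omega_k(\hat\tau)$, greedily form $\lceil C_1L\rceil$ disjoint groups of nodes, each of weight at least $C_1$.
3. Compute $w(k)=(D(k)+\hat\tau I)^{-1}y(k)/a_k(\hat\tau)$ and $\rho_i(k)=\langle\phi_i(k),w(k)\rangle$. Put $Z_i=\rho_i/\sqrt s$ if $r=1$, and $Z_i=(\rho_i^2-\|w\|^2)/s$ if $r=2$.
4. Take the weighted average of $Z_i$ in each group. Select $i\notin T$ if the median of these averages exceeds $c_1$.

**Dithered round**

A sequence of these rounds uses one batch of $n$ nodes. It starts from a set $J$ and subspaces $E(k)\subset\mathbb R^M$ of dimension $d$. The decoder simulates an independent standard Brownian motion $W_k$ in $\mathbb R^M$ for each node.

1. Let $P(k)$ project onto $E(k)\cap\{\phi_i(k):i\in T\setminus J\}^\perp$, which has dimension $m=d-|T\setminus J|$.
2. Set $\nu=\Gamma sm$ and $w(k)=P(k)\big(y(k)+W_k(\nu)\big)$.
3. Select $i\notin T$ if
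$$f_i=\frac1n\sum_k\frac{|\langle\phi_i(k),w(k)\rangle|}{\|w(k)\|}>\sqrt{2/\pi}+\eta.\tag{6}$$

**Multiscale Thresholding**

Let $n_j=\lfloor2^{-j/3}K/10\rfloor$ and $n_*=\lceil C_2L\rceil$. Let $j_*$ be the least $j\ge0$ with $n_j<n_*$. Put $s_*=2^{j_*}t$ and $\alpha(T)=\sum_{i\in T}s_*/q_i$. Distinct batches are disjoint, and those in Phases 1 and 2 have $n_*$ nodes.

1. While $s\ge s_*$ and $M-|T|\ge\max\{m_0,\alpha(T)\}$, run dithered rounds with $J=\emptyset$ and $E(k)=\mathbb R^M$.
2. Let $J$ be the current set, and treat the remaining scales $s\ge s_*$ as follows.
   - (a) If $\alpha(J)\ge\alpha_0$, run dithered rounds on a new batch, with $d=M-|J|+\lfloor c_2\alpha(J)\rfloor$. Take for $E(k)$ the span of the $d$ lowest eigenvectors of $D(k)$ at the start of this phase.
   - (b) Otherwise run whitened rounds, taking a new batch at the start and whenever $T$ has grown.
3. At each remaining scale $2^jt<s_*$, run a whitened round on $n_j$ new nodes. Output $T$.

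The statistics $Z_i$ are whitened forms of those in [2, 3], combined by the usual median of means. Whitening by a learned profile is familiar from sparse Bayesian learning [9]. Rule (6) combines 1-thresholding [10] with the projections of simultaneous matching pursuit [1]. The dither lets one batch serve many adaptive rounds, in the spirit of [11].

## 4. MAIN RESULTS AND ANALYSIS

Our first theorem makes no sparsity assumption.

**THEOREM 4.1.** *There are constants $C$ and $\theta\in(0,1)$ with the following property. For every $M$, $\sigma$, $p$ and every ensemble in $\mathcal X_r(p)$, if*

$$K\ge C\,\frac{\log(NB/\delta)}{h_r(t)},\tag{7}$$

*then with probability at least $1-\delta$ Multiscale Thresholding returns a set $T$ with*

$$\{i:p_i\ge t\}\subset T\subset\{i:p_i>\theta t\}.$$

*It uses a number of standard linear algebra operations polynomial in $N,M,K,B$.*

**Corollary 1.** If $t\ge\lambda$, then $O(L)$ nodes suffice. In particular:

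(a) Without noise, $M=S$ measurements per node and $O(L)$ nodes recover all the signals exactly, for any profile with $S$ nonzero powers.

(b) Let $M\ge4S+2$ with $S\ge1$, and let $\tau>0$ be $\sigma^2$ plus the sum of all but the $S$ largest powers. Run the decoder on $O(L)$ nodes with $t=\tau/\theta S$. When it succeeds, least squares on $T$ has mean squared error $O(\tau)$ at every other node.

*Proof.* The first claim follows from Lemma 4.5(i) below. In (a), equation (5) gives $\lambda\le p_{\min}$, so we take $t=p_{\min}$ and invert each matrix on the support. In (b) we have $\lambda\le t$, $|T|\le2S$ and $\tau_T\le\tau+St\lesssim\tau$. The least squares error is at most $\kappa\tau_T\big(1+|T|/(M-|T|-1)\big)$. ∎

The proof of the theorem uses four lemmas on $\Sigma$ and one lemma for each kind of round. Given $\Sigma$, the variable $\gamma$ has mean $\operatorname{tr}\Sigma^{-1}$ and second moment at most $3(\operatorname{tr}\Sigma^{-1})^2$. With the Paley–Zygmund inequality this gives

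$$h_r(s)\asymp\mathbb E\min\{1,s\operatorname{tr}\Sigma^{-1}\}^r.\tag{8}$$

**LEMMA 4.2.** *Let $u>0$.*

*(i) If $u\ge A\lambda$ with $A\ge1$, and $T\subset H=\{i:p_i>u\}$, then*

$$|H\setminus T|+\frac{\tau_H}u\le2(M-|T|)-1+\frac2A\sum_{i\in T}\frac u{p_i}.\tag{9}$$

*(ii) Suppose $p_i\le u$ outside a set $T$, and let $b=\lfloor\tau_T/u\rfloor$. One can construct i.i.d. standard Gaussian vectors $\psi_1,\dots,\psi_b$, independent of $\Phi_T$, such that*

$$\Sigma^\circ=\sum_{i\in T}p_i\phi_i\phi_i^*+u\sum_{l\le b}\psi_l\psi_l^*\quad\text{satisfies}\quad\mathbb E[\Sigma^\circ\mid\Phi]\preceq\Sigma.$$

*Proof.* (i) At the point $u/A$, the left side of (5) is at most $M-1/2$. An index of $T$ contributes at least $1-u/(Ap_i)$, and an index of $H\setminus T$ at least $1/2$. The other terms contribute at least $\tau_H/2u$.

(ii) Give each column $i\notin T$ the weight $p_i/u$. Add independent Gaussian columns whose weights lie in $[0,1]$ and sum to $\sigma^2/u$. Decrease the weights until their total is $b$. The weight vector is then an average of indicators of $b$-element sets. Draw a set from this distribution, independently of all columns, and let the $\psi_l$ be its columns. ∎

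The next lemma finds a quiet subspace even when there are too many strong columns to project out.

**LEMMA 4.3.** *There is an absolute $c_2\in(0,1)$, and for each $\varepsilon>0$ there are $\alpha_\varepsilon,C_\varepsilon$, with the following property. Let $q_i\ge s$ for $i\in J$. Suppose that $\alpha=\sum_Js/q_i\ge\alpha_\varepsilon$ and that $m=M-|J|$ lies in $[-c_2\alpha/4,\alpha]$. Then $d=m+\lfloor c_2\alpha\rfloor$ lies in $[c_2\alpha/2,2\alpha]$. With probability at least $1-\varepsilon$, the $d$ smallest eigenvalues of $D=\sum_Jq_i\phi_i\phi_i^*$ are at most $C_\varepsilon sd$.*

*Proof.* The range of $d$ is immediate if $c_2\alpha_\varepsilon\ge4$. Let $n=|J|\ge\alpha$ and $j=\lfloor c_2\alpha\rfloor$.

We use the following bound ([12]; in this form, [13, Theorem 1.6]). For $v>1$, the $l$-th smallest singular value of an $n'\times n'$ standard Gaussian matrix is at most $Cvl/\sqrt{n'}$ with probability at least $1-e^{-cvl}$.

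Complete $\Phi_J$ to a square Gaussian matrix and take $l=j+\max(m,0)$. By monotonicity or interlacing, with probability $1-\varepsilon/2$ the $j$ smallest eigenvalues of $\Phi_J^*\Phi_J$ are at most $C'_\varepsilon\alpha^2/n$. With ties broken uniformly, their eigenspace $V$ is uniformly distributed. We may therefore represent it as the range of an $n\times j$ Gaussian matrix $G$.

Let $\Delta=\operatorname{diag}(q_i)$. The entries of $s\Delta^{-1}$ are at most one and sum to $\alpha$. Bernstein's inequality and a net of the sphere give

$$\|sG^*\Delta^{-1}G-\alpha I\|\le C(\sqrt{\alpha j}+j)\le\alpha/2$$

with probability $1-2e^{-j}$, if $c_2$ is small. Also $\|G\|^2\le9n$ with probability $1-e^{-n/2}$. On these events $\|\Delta^{-1/2}v\|^2\ge\alpha\|v\|^2/(18sn)$ for all $v\in V$.

Hence the Rayleigh quotient of $\Delta^{1/2}\Phi_J^*\Phi_J\Delta^{1/2}$ on $\Delta^{-1/2}V$ is at most $18C'_\varepsilon s\alpha$. At most $n-j$ of its eigenvalues exceed this value. The same is true of $D$, which has the same nonzero spectrum, and $M-(n-j)=d$. ∎

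Replacing the undetected coefficients by white noise costs only a constant factor. The pseudoinverse construction in the next proof is borrowed from randomized linear algebra [14].

**LEMMA 4.4.** *If $p_i\le2s$ outside $T$, and $D=\sum_Tp_i\phi_i\phi_i^*$, then*

$$h_r(s)\lesssim\mathbb E\min\{1,s\operatorname{tr}(D+(\tau_T+s)I)^{-1}\}^r.$$

*Proof.* Condition on $\Phi_T$ and rotate so that $D=\operatorname{diag}(\mu_j)$. Put $\tau=\tau_T$ and $a=\sum_j(\mu_j+\tau)^{-1}$. The minimum on the right is at least $\frac12\min\{1,sa\}$. By (8), it suffices to prove $\|\operatorname{tr}\Sigma^{-1}\|_{L^2}\lesssim a$ when $sa\le1/40$.

Let $F=\{j:\mu_j<\tau\}$. If $F$ is empty, then $\operatorname{tr}\Sigma^{-1}\le2a$. Otherwise $|F|\le2\tau a$, so $b=\lfloor\tau/2s\rfloor\ge10|F|$. The map $\Sigma\mapsto(\operatorname{tr}\Sigma^{-1})^2$ is convex and decreasing. By Lemma 4.2(ii) we may replace $\Sigma$ by $\Sigma^\circ=D+2sGG^*$, where $G$ is an $M\times b$ Gaussian matrix. Now

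$$(\Sigma^\circ)^{-1}_{jj}=\min\{\|\xi\|^2+\|v\|^2:D^{1/2}\xi+\sqrt{2s}\,Gv=e_j\}.$$

For $j\notin F$ this is at most $1/\mu_j$. For $j\in F$, take $v=G_F^\dagger e_j/\sqrt{2s}$, where $G_F$ consists of the rows in $F$, and use $\xi$ to cancel the other rows. The resulting value is distributed as

$$\frac{1+2s\sum_{l\notin F}g_l^2/\mu_l}{2s\,\chi^2_{b-|F|+1}},$$

where the $g_l$ are standard Gaussians independent of the denominator. Its $L^2$ norm is $\lesssim(1+sa)/(sb)\lesssim1/\tau$. In both cases the bound is $\lesssim(\mu_j+\tau)^{-1}$. Sum over $j$. ∎

**LEMMA 4.5.** *The following hold for $r=1,2$.*

*(i) $h_r(s)\gtrsim\min\{1,s/\lambda\}^r$.*

*(ii) If $0<s\le\lambda$ and $R\ge1$, then $h_r(s/R)\lesssim R^{-1/3}h_r(s)$.*

*(iii) If $\lambda>0$, $M\ge5$ and $\Sigma'$ is the leading principal submatrix of $\Sigma$ of size $M-4$, then $\mathbb E(\operatorname{tr}\Sigma'^{-1})^2\lesssim\lambda^{-2}$.*

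*Proof.* If $\lambda=0$, then $\Sigma$ is singular and $h_r=1$. Assume $\lambda>0$.

1. *Proof of (i).* Let $A=\max\{4\alpha_{1/2},4/c_2\}$, $u=A\lambda$, $H=\{p_i>u\}$, $m=M-|H|$ and $\alpha=\sum_Hu/p_i$. By (9),
$$0\le\tau_H/u\le2m-1+2\alpha/A.$$
If $\alpha\ge\max\{m,\alpha_{1/2}\}$, apply Lemma 4.3 to $D=\sum_Hp_i\phi_i\phi_i^*$. Otherwise $m\ge1$ and $\tau_H\le3um$, and we use the kernel of $D$, with $d=m$.

   In either case $\tau_H\lesssim ud$, and with probability at least $1/2$ the matrix $D$ has a $d$-dimensional eigenspace with eigenvalues $\lesssim ud$. The compression of $\Sigma$ to this space has conditional expected trace $\lesssim ud^2$. The inequalities of Markov and Cauchy–Schwarz give $\operatorname{tr}\Sigma^{-1}\gtrsim1/u$ with probability at least $1/4$. Apply (8).

2. *Negative moments.* Let $g$ be the first row of $\Phi$, and let $\Phi_-$ contain the others. Put
$$\zeta=1/(\Sigma^{-1})_{11}=\min_{v_1=1}v^*\Sigma v,\qquad\bar\zeta=\mathbb E[\zeta\mid\Phi_-],$$
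and define $\zeta'$ in the same way from $\Sigma'$. We claim that
$$\|1/\bar\zeta\|_{L^2}\lesssim\frac1{M\lambda},\qquad\|1/\zeta'\|_{L^2}\lesssim\frac1{M\lambda}.\tag{10}$$
The second bound, needed only for $M\ge5$, implies (iii).

   The function $\zeta$ is concave and increasing in $\Sigma$. Apply Lemma 4.2(ii) with $u=\lambda/4$ and $T=\{p_i>u\}$. Then $\zeta(\Sigma)\ge\mathbb E[\zeta(\Sigma^\circ)\mid\Phi]$, and likewise for $\zeta'$. By conditional Jensen it suffices to prove (10) for $\Sigma^\circ$.

   This is a noiseless model with $j=|T|+\lfloor4\beta\rfloor$ columns, where $\beta=\tau_T/\lambda$. Call its powers $p_i^\circ$, and put $\alpha'=\sum_T\lambda/(p_i+\lambda)$. Equation (5) gives $M-\frac12\le|T|-\alpha'+\beta$. Since $\lfloor4\beta\rfloor+\frac12\ge2\beta$,
$$n:=j-M+1\ge\alpha'+\beta>0,\qquad\sum_i\frac1{p_i^\circ}\le\frac{5\alpha'+16\beta}\lambda\le\frac{16n}\lambda.$$
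In this model let $\Pi$ project onto the $n$-dimensional kernel of $\Phi_-$. Put $e=\Pi g/\|\Pi g\|$ and $Y=\sum_ie_i^2/p_i^\circ$. If $v_1=1$, then $\langle\Phi^*v,e\rangle=\|\Pi g\|$, so Cauchy–Schwarz gives $\zeta\ge\|\Pi g\|^2/Y$.

   The vector $e$ is uniform on the sphere of $\mathbb R^j$, and $j\ge M$. Thus $\|Y\|_{L^2}\lesssim n/(M\lambda)$. Also $\|\Pi g\|^2\sim\chi_n^2$ is independent of $(\Phi_-,e)$. It follows that $\bar\zeta\ge n/\mathbb E[Y\mid\Phi_-]$, which proves the first bound. Deleting four rows enlarges the kernel by four dimensions, and $\|1/\chi^2_{n+4}\|_{L^2}\le1/n$ proves the second.

3. *Proof of (ii).* Return to the original model. By rotation invariance, $\gamma$ is distributed as $\chi_M^2/\zeta$ with independent numerator and denominator. Hence $h_r(s)\asymp\mathbb E\Psi(sM)$, where
$$\Psi(v)=\mathbb E\Big[\Big(\frac v{v+\zeta}\Big)^r\Bigm|\Phi_-\Big]=\int_0^\infty z^{r-1}e^{-z}F(z/v)\,dz,\qquad F(\omega)=\mathbb E[e^{-\omega\zeta}\mid\Phi_-].$$
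Given $\Phi_-$, we have $\zeta=\sigma^2+g^*Qg$ for some $Q\succeq0$, with eigenvalues $\mu_l$ say. Therefore
$$-\frac{d\log F}{d\log\omega}=\omega\sigma^2+\sum_l\frac{\omega\mu_l}{1+2\omega\mu_l}\ge\frac{\omega\bar\zeta}{1+2\omega\bar\zeta}.$$
This is at least $1/3$ when $\omega\bar\zeta\ge1$. So $F(R\omega)\le R^{-1/3}F(\omega)$ in that range, while $F(R\omega)\le(R\omega\bar\zeta)^{-1/3}$ for all $\omega$. Splitting the integral at $z=v/\bar\zeta$ gives
$$\Psi(v/R)\le R^{-1/3}\big(\Psi(v)+\tfrac32(v/\bar\zeta)^r\big).$$
By (10), $h_r(s/R)\lesssim R^{-1/3}\big(h_r(s)+(s/\lambda)^r\big)$. Part (i) absorbs the last term. ∎

We turn to the decoder. A state is *valid at scale $s$* if

$$p_i<s\quad(i\notin T),\qquad q_i\ge s\ \text{ and }\ \theta q_i<p_i<2q_i\quad(i\in T).$$

A round at scale $s$ is *correct* if it selects every $i\notin T$ with $p_i\ge s$ and none with $p_i\le\theta s$. A correct round turns validity at $2s$ into validity at $s$. Below, *with high probability* means with failure probability at most $e^{-C'L}$, where $C'$ can be made any constant by enlarging $C_1$ and the batch sizes.

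**LEMMA 4.6.** *There is $c_1>0$ such that the following holds for each sufficiently small constant $\theta$. Starting from a fixed state valid at $2s$, a whitened round on at least $CL/h_r(s)$ nodes is correct with high probability.*

*Proof.* Since $q_i\le p_i/\theta$, Lemma 4.4 gives $\mathbb E\omega_k(\tau_T+s)\gtrsim h_r(s)$. By Chernoff's bound, with high probability $\hat\tau$ exists and $\hat\tau\ge\tau_T/2$.

Condition on all matrices $\phi_l(k)\phi_l(k)^*$ with $l\in T$. This fixes $\hat\tau$, the weights and the groups. The nodes remain independent, and the signs of these columns remain independent and uniform.

Fix a node and $i\notin T$. Put $a=a_k(\hat\tau)$ and $U=(D+\hat\tau I)^{-1}/a$, so that $\operatorname{tr}U=1$. Then $w=x_iU\phi_i+v$, where $\phi_i$ is independent of $(x_i,v)$. The Gaussian moment formulas give

$$\mathbb E\rho_i=\mathbb Ex_i,\qquad\mathbb E(\rho_i^2-\|w\|^2)=(1+\operatorname{tr}U^2)\,\mathbb Ex_i^2.$$

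For nonnegative $x_i$, (3) and Hölder's inequality give $\mathbb Ex_i\asymp\sqrt{p_i}$. In both classes, then, $\mathbb EZ_i\asymp(p_i/s)^{r/2}$. Choose $c_1$ and $\theta$ so that this mean is at least $2c_1$ when $p_i\ge s$, and at most $c_1/2$ when $p_i\le\theta s$.

Given $x$, the vector $v$ is a sum of fixed vectors with independent Rademacher or Gaussian coefficients. So $\mathbb E[\|v\|^4\mid x]\le3\,\mathbb E[\|v\|^2\mid x]^2$. Minkowski's inequality, (3) and validity now give

$$\big\|\,\|v\|^2\big\|_{L^2}\lesssim\sum_{l\in T}p_l\|U\phi_l\|^2+\tau_T\operatorname{tr}U^2\le2\operatorname{tr}\big(U(D+\hat\tau I)U\big)=2/a.$$

As $p_i<2s$, we obtain $\mathbb EZ_i^2\lesssim(1+1/sa)^r\lesssim1/\omega_k(\hat\tau)$. Each group average thus has variance $\lesssim1/C_1$. For large $C_1$ it lies within $c_1/2$ of its mean with probability $3/4$. Apply Hoeffding's inequality to the groups and take a union bound over $i$. ∎

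Using a new batch at every scale would multiply the number of nodes by $B$. The next lemma avoids this. It combines a comparison run, as in [15], with Gaussian conditioning, as in [16].

From now on let $u=\theta s_*$ and $H=\{p_i>u\}$. By Paley–Zygmund, fix $\varepsilon=\varepsilon(\kappa)>0$ with $\mathbb P(x_i(k)^2\ge p_i/2)\ge6\varepsilon$.

**LEMMA 4.7.** *For each $C_3$ there are $\Gamma,\eta,m_0$ such that the following holds for all sufficiently small $\theta$. Run a phase of dithered rounds on $n\ge CL$ nodes from a fixed state with set $J$, where $E(k)$ depends only on $\Phi_J(k)$. Let $e(k)$ be the projection of $\sum_Jx_i(k)\phi_i(k)$ onto $E(k)$. With high probability, every round at a scale $s\ge s_*$ that meets the following conditions is correct:*

*(a) its initial state is valid at $2s$;*

*(b) $m\ge m_0$ and $|H\setminus T|+\tau_H/u\le3m$;*

*(c) $\|e(k)\|^2\le C_3sm^2$ at all but $\varepsilon n$ nodes.*

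*Proof.*

1. *Signals.* By (3) and Chernoff's bound, with high probability each $i$ satisfies $\frac1n\sum_kx_i(k)^2\le\kappa p_i$, and has $x_i(k)^2\ge p_i/2$ at $5\varepsilon n$ nodes or more. Condition on such signals.

2. *Norms, uniformly in $T$.* Fix $s$, $T$ and $i\notin T$. At each node write
$$w=o+Py'+Pe,\qquad o=P(x_i\phi_i+W(\nu)),\qquad y'=\sigma z+\sum_{l\notin T\cup\{i\}}x_l\phi_l.$$
Then $\|o(k)\|^2=(x_i(k)^2+\nu)\xi_k$ and $\|Py'(k)\|^2=\tau(k)\xi'_k$, where $\tau(k)=\sigma^2+\sum_{l\notin T\cup\{i\}}x_l(k)^2$. Each of $(\xi_k)$ and $(\xi_k')$ is an i.i.d. $\chi_m^2$ family.

   Call a family *regular* if its average is at most $2m$ and all but $\varepsilon n$ of its members lie in $[m/2,2m]$. For $m\ge m_0$, with $m_0$ large, it is irregular with probability at most
$$e^{-nm/8}+2^n(2e^{-m/16})^{\varepsilon n}\le2e^{-cnm}.$$
Under (a) and (b), $T$ is obtained from $H$ by deleting at most $3m$ indices, and $m$ determines $|T|$. For each $m$ there are thus at most $BN^{3m+1}$ relevant triples $(s,T,i)$. Summing over $m$, all their families are regular with high probability.

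3. *Conditional law of $f_i$.* Consider the comparison run in which $i$ is never selected. It uses the same $T$, $P$ and $w$ as the true run, up to and including the round that selects $i$. Condition on the noise $z$ and on all columns other than the $\phi_i(k)$. The comparison run then sees $\phi_i(k)$ and $W_k$ only through the vectors $o(k)$ of the successive rounds.

   Fix a possible sequence of sets $T$ up to the current round. The event that the comparison run follows it is determined by the vectors $o(k)$ formed with these fixed sets. We may therefore compute conditional laws as if the sequence were deterministic.

   The ranges of the projections are nested and the times $\nu$ decrease. An earlier vector $o$ splits into a part orthogonal to the current range, and the current $o$ plus a projected Brownian increment. The orthogonal parts and the increments are jointly independent of $(P\phi_i,o)$. Given all observations so far, the vectors $P\phi_i$ are thus independent across nodes, with laws
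$$\mathcal N\Big(\frac{x_i\,o}{x_i^2+\nu},\ \frac\nu{x_i^2+\nu}P\Big).$$
Consequently $f_i$ has the conditional law of $\frac1n\sum_k|\mu_k+\sqrt{v_k}\,g_k|$, where the $g_k$ are independent standard Gaussians and
$$\mu_k=\frac{x_i\langle o,w\rangle}{(x_i^2+\nu)\|w\|},\qquad v_k=\frac\nu{x_i^2+\nu}.$$
By Gaussian concentration, $f_i$ is within $\eta/2$ of its conditional mean $\bar f_i$, except with probability $2e^{-n\eta^2/8}$. With high probability this holds for all $i$ and all rounds. We will use the elementary bounds, valid for $v\le1$,
$$\tfrac15\min\{\mu^2,1\}-(1-v)\le\mathbb E|\mu+\sqrt v\,g|-\sqrt{2/\pi}\le|\mu|.\tag{11}$$

4. *Strong indices.* Let $s\le p_i<2s$. Conditions (a) and (b) give $\tau_T\le\tau_H+2s|H\setminus T|\le6sm$. By Step 1, $\tau(k)\le6\kappa sm/\varepsilon$ at all but $\varepsilon n$ nodes. Together with regularity and (c), this leaves at least $\varepsilon n$ nodes where
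$$x_i^2\ge s/2,\qquad\xi_k\ge m/2,\qquad\|Py'+Pe\|^2\le C_4sm^2,$$
with $C_4=24\kappa/\varepsilon+2C_3$. Take $\Gamma=18C_4$. At these nodes $\|w-o\|\le\|o\|/3$, so $\langle o,w\rangle/\|w\|\ge\|o\|/2$ and
$$\mu_k^2\ge\frac{mx_i^2}{8(x_i^2+\nu)}\ge\frac1{32\Gamma}.$$
The average of $1-v_k$ over all nodes is at most $2\kappa/(\Gamma m)$. For $m_0\ge640\kappa/\varepsilon$, (11) gives $\bar f_i-\sqrt{2/\pi}\ge\varepsilon/(320\Gamma)$. Define $2\eta$ to be this number. Then $i$ is selected.

5. *Weak indices.* At every node $|\mu_k|\le|x_i(k)|\sqrt{\xi_k/\nu}$. If $p_i\le\theta s$, then (11), regularity and Cauchy–Schwarz give $\bar f_i-\sqrt{2/\pi}\le\sqrt{2\kappa\theta/\Gamma}$. This is at most $\eta/4$ for small $\theta$, so $i$ is not selected. ∎

*Proof of Theorem 4.1.* The initial state is valid at $2^Bt$, and validity at $t$ is the desired conclusion. We show inductively that every round is correct.

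The constants are chosen in the following order. First comes $C_3$, specified in Step 3. Then come $\Gamma,\eta,m_0,c_1,\theta$ from Lemmas 4.6 and 4.7. Next we set $\alpha_0=\max\{\alpha_{\varepsilon/4},4/c_2,2m_0/c_2\}$ and $A=16/c_2$. Last come $C_1$, $C_2$ and the constant $C$ in (7).

1. *Budget.* Lemma 4.5(i) and (ii) imply
$$\lambda\lesssim t\,h_r(t)^{-3},\qquad h_r(2^jt)\gtrsim\min\{1,2^{j/3}h_r(t)\}.\tag{12}$$
By definition $2^{j_*/3}>K/(10n_*)\ge C/(20C_2h_r(t))$. For large $C$ we therefore have $u=\theta s_*\ge A\lambda$. A state valid at a scale at least $s_*$ has $T\subset H$ and $u/p_i\le s_*/q_i$ on $T$. Thus (9) gives
$$0\le|H\setminus T|+\tau_H/u\le2(M-|T|)+2\alpha(T)/A.\tag{13}$$

2. *Phase 1.* Here $e(k)=0$ and $m=M-|T|\ge\max\{m_0,\alpha(T)\}$. By (13), Lemma 4.7 applies to each round in turn.

3. *Phase 2(a).* Condition on the state at the end of Phase 1, and put $\alpha=\alpha(J)$. The stopping rule and (13) give $-\alpha/A\le M-|J|<\alpha$. Lemma 4.3 therefore applies at each new node, with failure probability $\varepsilon/4$.

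   Condition on the matrices $\phi_i\phi_i^*$, $i\in J$, at a node where its conclusion holds. The signs of these columns are uniform and $p_i<2q_i$, so $\mathbb E\|e\|^2\lesssim s_*d^2$. By the inequalities of Markov and Hoeffding, with high probability $\|e(k)\|^2\le C_5s_*d^2$ at all but $\varepsilon n_*$ nodes. The constant $C_5$ depends only on $\kappa$, and not on $\theta$.

   By (13), $|H\setminus J|\le3\alpha$. Every valid state of this phase thus has $\alpha(T)\le4\alpha$, so that $\alpha(T)/A\le c_2\alpha/4$. For $m=M-|T|+\lfloor c_2\alpha\rfloor$, inequality (13) now yields
$$m\ge c_2\alpha/2\ge\max\{m_0,c_2d/4\},\qquad|H\setminus T|+\tau_H/u\le2m.$$
Lemma 4.7 applies with $C_3=16C_5/c_2^2$.

4. *Phase 2(b).* Both $M-|J|$ and $\alpha(J)$ are below $\alpha_0$, so $|H\setminus J|\le3\alpha_0$. At most $3\alpha_0+1$ batches are used. Each batch is used with a single state, which is independent of it. Since $s\ge s_*\ge\lambda$, we have $h_r(s)\gtrsim1$. Apply Lemma 4.6 with a union bound over the scales.

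5. *Phase 3.* Here $n_j\ge\max\{n_*,2^{-j/3}K/20\}$. By (7) and (12), this meets the requirement of Lemma 4.6.

Phase 3 uses at most $\sum_jn_j\le K/2$ nodes, and the other phases use at most $(3\alpha_0+3)n_*\le K/2$. We have invoked $O(B)$ high probability events, so their total failure probability can be made smaller than $\delta$. The operation count is clear from Section 3, since $\hat\tau\le sMK$. ∎

The next theorem shows that no decoder does better. Let $p$ have $S$ nonzero entries, $1\le S<N$, the smallest being $p_{\min}$. Define $K_r^*$ as the least $K$ for which some decoder finds the support with probability $1-\delta$, for every rearrangement of $p$ and every ensemble in the corresponding class $\mathcal X_r$. The decoder may know $\sigma$ and the unordered powers.

**THEOREM 4.8.** *There are absolute constants $c,c_0>0$ such that, if $\delta\le1/8$ and $h_r(p_{\min})\le c_0$, then*

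$$K_r^*\ge c\,\frac{\log((N-S+1)/\delta)}{h_r(p_{\min})}.$$

*This holds even if the positions of all powers except one weakest are revealed.*

**Corollary 2.** If $S\le N/2$ and $p_{\max}<2^Np_{\min}$, then (1) holds with $\ell=\ell(p_{\min})$. If moreover $\lambda_{M+4}\ge Cp_{\min}$, then

$$\Big(\frac{\lambda_{M+4}}{p_{\min}}\Big)^r\log\frac N\delta\ \lesssim\ K_r^*\ \lesssim\ \Big(\frac{\lambda_M}{p_{\min}}\Big)^r\log\frac N\delta.\tag{14}$$

The first statement combines the two theorems, with $B=N$. For (14), use Lemma 4.5(i), and Lemma 4.5(iii) with $M+4$ rows.

The proof of Theorem 4.8 needs the matrix Fisher information inequality [17]. If $\xi$ has independent coordinates of finite Fisher information, and $G$ is a fixed matrix of full row rank, then the Fisher matrices satisfy

$$\mathcal J(G\xi)\preceq\big(G\mathcal J(\xi)^{-1}G^*\big)^{-1}.\tag{15}$$

*Proof of Theorem 4.8.* Write $t=p_{\min}$.

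1. *The ensemble.* As in [3], we compare supports that differ in one position. Fix $S-1$ coefficients, with columns $\Phi_0$, and put the weakest at one of the other $N-S+1$ positions. Let all coefficients be independent, of the form $\sqrt{p_l}\,\xi_l$. For $r=2$, take $\xi_l$ standard Gaussian. For $r=1$, give it the density $2\sin^2(\pi v)$ on $[1,2]$. Both choices satisfy (3), and $\xi_l$ has Fisher information at most $4\pi^2<40$.

2. *Removing the weakest coefficient.* Let $\Sigma_0$, $\ell_0$, $h^0$ and $\lambda^0$ refer to the profile without it. First suppose $\sigma>0$, and write $\Sigma=\Sigma_0+t\psi\psi^*$. Given $\Sigma_0$, the variables $\gamma_\phi=\phi^*\Sigma_0^{-1}\phi$ and $\gamma_\psi=\psi^*\Sigma_0^{-1}\psi$ are i.i.d., and $\Sigma\preceq(1+t\gamma_\psi)\Sigma_0$. Hence $\ell(t)\ge\ell_0(t)/2$ whenever $\gamma_\psi\le\gamma_\phi$. By symmetry,
$$h_r(t)\le h^0(t)\le8h_r(t).\tag{16}$$
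This extends to $\sigma=0$ by monotone convergence. For small $c_0$, Lemma 4.5(i) now gives $t\le\lambda^0$. In particular $\Sigma_0$ is almost surely invertible.

3. *Information at one node.* Condition on $\Phi_0$ and write $y=y_0+x\psi$, where $x$ is the weakest coefficient. Let $\mathcal I$ be the mutual information between $\psi$ and $y$, and put $a=\operatorname{tr}\Sigma_0^{-1}$. By (15), $\mathcal J(y_0+\sqrt v\,\psi)\preceq(\Sigma_0/40+vI)^{-1}$. Revealing $x$, and using de Bruijn's identity and Jensen's inequality, we get
$$\mathcal I\le\frac12\,\mathbb E\int_0^{x^2}\operatorname{tr}\mathcal J(y_0+\sqrt v\,\psi)\,dv\le\frac12\log\det(I+160t\Sigma_0^{-1}).\tag{17}$$
In particular $\mathcal I\lesssim ta$. For $r=2$, comparison with $\mathcal N(0,\Sigma_0)$ also gives
$$\mathcal I\le\tfrac12\mathbb E\big[t\gamma_\psi-\log(1+t\gamma_\psi)\big]\le\tfrac34(ta)^2.$$
By (8), $\mathbb E[\mathcal I;\,ta\le1]\lesssim h^0(t)$ in both cases.

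4. *Exceptionally good nodes.* Let $a'=\operatorname{tr}(\Sigma_0')^{-1}$ as in Lemma 4.5(iii), with $a'=0$ if $M\le4$. By (17) and interlacing,
$$\mathcal I\le2\log(1+160ta)+80ta'.$$
For $R\ge1$, (8) and Lemma 4.5(ii) give $\mathbb P(ta>R)\lesssim h^0(t/R)\lesssim R^{-1/3}h^0(t)$. Integrating this tail bounds the expectation of the logarithm on $\{ta>1\}$ by $O(h^0(t))$. By Lemma 4.5(iii) and (i),
$$\mathbb E[ta';\,ta>1]\le\mathbb P(ta>1)+\mathbb E(ta')^2\lesssim h^0(t)+(t/\lambda^0)^2\lesssim h^0(t).$$
Together with (16), this proves $\mathbb E\mathcal I\le Ch$, where $h=h_r(t)$.

5. *Conclusion.* Let $\mathbb P_i$ be the law of $(\Phi,y)$ when the weakest coefficient is at position $i$. Let $\mathbb Q$ be the law when it multiplies an independent unobserved column. Then $\mathrm{KL}(\mathbb P_i\|\mathbb Q)=\mathbb E\mathcal I\le Ch$. Fano's inequality gives
$$\tfrac78\log(N-S+1)\le CKh+\log2.$$
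Squared Hellinger distance is bounded by the Kullback–Leibler divergence. The triangle inequality therefore shows that $\mathbb P_i$ and $\mathbb P_j$ have Hellinger affinity at least $1-2Ch\ge e^{-4Ch}$, if $c_0$ is small. The two error probabilities of any test based on $K$ nodes then sum to at least $\frac12e^{-8CKh}$. Hence $\log(1/4\delta)\le8CKh$. Since $\delta\le1/8$, the two inequalities give the theorem. ∎

## 5. DISCUSSION

For $S$ equal powers $p_i=1$ and $S+\sigma^2\ge CM$, Corollary 2 gives

$$K_r^*\asymp\Big(\frac{S+\sigma^2}M\Big)^r\log\frac N\delta.$$

The full diversity of [2] and the quadratic law of [3] are thus the first and second moments of the same random variable. Both hold down to $M=1$.

Unequal powers change the answer. Take $\sigma=0$ and $p_i=i^{-\beta}$ for $i\le S$, with $\beta>1$ and $S\ge CM$. With constants now depending on $\beta$, equation (5) gives $\lambda_M\asymp M^{-\beta}$, and so

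$$K_r^*\asymp(S/M)^{r\beta}\log(N/\delta).$$

When $M$ is a fixed fraction of $S$, logarithmically many nodes suffice. The guarantee of [2] asks for $S^{\beta-1}$ times as many, and that of [4] for $S^{2\beta}$ times as many.

The expectation in (1) cannot always be replaced by its typical value. Take $\sigma=0$, $M$ coefficients of power one, and a single coefficient of power $t\ll1/M$. Then $\lambda_M\asymp1/M$, which suggests $(Mt)^{-r}\log(N/\delta)$ nodes. However, $\gamma_\phi\sim\chi_M^2/\chi_1^2$, so (16) gives

$$K_1^*\asymp K_2^*\asymp(Mt)^{-1/2}\log(N/\delta).$$

Here the information comes from the rare nodes whose strong columns are almost linearly dependent, and positivity brings no gain. The weights $\omega_k$ find these nodes automatically.

Some limits remain. The constants are not optimized, the proofs use Gaussian matrices, and (3) requires the nodes to share their profile up to constant factors, which [2] does not. The additive logarithm in (1) cannot be dropped in general, because one noiseless node with $M>S$ determines the support by exhaustive search [1]. We have not determined the optimal tradeoff for networks with fewer than $\log N$ nodes.
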